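\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dTV}{d_{\mathrm{TV}}}

\title{Chi-square approximation in total variation\\ for sums of singular random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $W_d$ be the sum of the squares of $d$ independent standardised sums, each of $n$ independent copies of a random variable $X$. By Prokhorov's theorem, such sums are asymptotically normal in total variation only if some partial sum has an absolutely continuous component. We show that for $d\geq2$ the chi-square approximation needs much less. The statistic $W_d$ converges in total variation as soon as the law of $X$, or of some partial sum, is not carried by a set of Hausdorff dimension $1/2$. This threshold is sharp for every $d\geq2$. Under a fourth moment condition the distance is at most $C/n$, uniformly in $d\geq3$. We also find the exact worst-case exponent for $d=2$, and for Edgeworth expansions in every dimension. The results apply to the Cantor distribution, whose standardised sums are all at total variation distance one from the normal. The proof combines a symmetry argument with an incidence estimate of Wang and Wu.
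\end{abstract}

\section{Introduction}

A statistic is usually shown to be asymptotically chi-square by writing it as the squared length of an asymptotically normal vector. In the simplest case the $X_{ij}$ are independent copies of a random variable $X$ with mean zero and variance one, and
\begin{equation}\label{Wd}
W_d=\sum_{j=1}^dS_j^2,\qquad S_j=\frac1{\sqrt n}\sum_{i=1}^nX_{ij}.
\end{equation}
Passing through the normal distribution can lose information. Gaunt, Pickett and Reinert \cite{gpr} treated $W_d$ directly by Stein's method. Assuming $\EE X^8<\infty$, they proved that
\begin{equation}\label{gprbound}
|\EE h(W_d)-\chi^2_{(d)}h|\leq\frac Cn\sum_{j=0}^3\|h^{(j)}\|_\infty ,
\end{equation}
where $\chi^2_{(d)}h$ is the mean of $h$ under the chi-square law $\chi^2_{(d)}$, and $C$ does not depend on $d$. The gain over the usual rate $n^{-1/2}$ comes from symmetry. They showed with a lattice example that the smoothness of $h$ cannot be dropped in general. They also noted that a chi-square approximation may be valid in situations where the normal approximation is not.

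In this paper we ask when the approximation holds for all bounded measurable $h$, that is, in the total variation distance $\dTV$. For the normal approximation the answer is classical. Prokhorov \cite{prok} showed that $S_1$ converges in total variation if and only if some partial sum has a non-zero absolutely continuous component; otherwise the distance equals one for every $n$. Under his condition Edgeworth expansions hold in total variation \cite{bc,br}, and they give the rate $n^{-1}$ for $W_d$ with $d$ fixed. Conditions of the same kind underlie the total variation invariance principle of \cite{np}. Without such a condition, the rate $n^{-1}$ is known in the weaker Kolmogorov distance for $d\geq5$; see \cite{gz} and, for a bound with a dimension-free constant, \cite{nssu}.

We show that for $W_d$, with $d\geq2$, Prokhorov's condition can be replaced by a much weaker one. For a real random variable $Y$, let $\dim Y$ be the least Hausdorff dimension of a Borel set $E$ with $\PP(Y\in E)=1$. With $X_1,X_2,\ldots$ independent copies of $X$, put
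\[
s=s(X)=\sup_{k\geq1}\,\dim(X_1+\cdots+X_k).
\]
Our main results are as follows.
\begin{itemize}
\item If $s>1/2$, then $\dTV(W_d,\chi^2_{(d)})\to0$ for every $d\geq2$ (Theorem \ref{main}).
\item If also $\EE X^4<\infty$, then there is a constant $C$, depending only on the law of $X$, with
\begin{equation}\label{headline}
\sup_{d\geq3}\dTV(W_d,\chi^2_{(d)})\leq\frac Cn
\end{equation}
(Theorem \ref{uniform}). For $d=2$ the distance is $O(n^{-1}+n^{-a})$ for every $a<1/(4(1-s))$.
\item Neither of these exponents can be improved. Moreover, there is a bounded $X$ with $s=1/2$ for which $\dTV(W_d,\chi^2_{(d)})=1$ for all $n$ and $d$ (Section \ref{secsing}).
\end{itemize}
For $d\geq3$ the worst-case error therefore drops from $1$ to order $n^{-1}$ as $s$ crosses $1/2$. The Cantor distribution is a concrete example. Every $S_j$ is then singular, and yet \eqref{headline} holds.

It has been known since Kaufman \cite{kauf} that a nonlinear map can give a self-similar law a polynomially decaying characteristic function; see also \cite{ms}. Such decay gives $W_d$ a density when $d$ is large enough, depending on the law. The question is also related to Falconer's distance problem \cite{falc}, whose threshold $d/2$ in $\RR^d$ corresponds to $1/2$ in each coordinate. A solution of that problem is given in the recent preprint \cite{oai}. Its conclusion, that a distance set has positive Lebesgue measure, does not say whether a given measure on that set is absolutely continuous, and we do not use it. To our knowledge, no criterion for convergence of $W_d$ in total variation has been given beyond Prokhorov's condition.

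The difficulty lies in the high frequencies. If a measure $\mu$ has dimension $\sigma>1/2$, symmetrisation bounds the characteristic function of a squared sum by $C|t|^{1/2-\sigma}$. This is far too weak when $\sigma$ is close to $1/2$. We show instead that large values occur for very few $t$. They correspond to slopes $t$ along which the planar measure $\mu(\dd x)|\hat\mu(\xi)|^2\dd\xi$ has heavy strips. This measure behaves like a one-dimensional set whatever the value of $\sigma$, and its heavy strips can be counted with the two-ends Furstenberg inequality of Wang and Wu \cite{ww}. That inequality, which builds on the Furstenberg set theorem of Ren and Wang \cite{rw}, is the only deep result we use.

Section \ref{secfourier} proves the Fourier estimate. Section \ref{secclt} combines it with a symmetry argument to obtain the limit theorems. Section \ref{secsing} applies them to singular distributions and shows that they are sharp. Two auxiliary lemmas are proved in Section \ref{secproofs}.

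\section{Fourier estimates for squared sums}\label{secfourier}

We write $\hat\mu(\xi)=\int\ee^{\ii\xi x}\mu(\dd x)$ and identify a density with the measure it defines. The total variation norm of a signed measure is $\|\cdot\|$, so that $\dTV$ is half the norm of the difference. Positive constants $c,C$ may change from line to line.

Fix $\sigma\in(1/2,1)$ and put $\kappa=2\sigma-1$. Let $A\geq1$ and $Q\geq2$. We call a measure $\mu$ on $\RR$ \emph{$(A,Q)$-regular} if $\|\mu\|\leq1$ and, for every interval $I$,
\[
\mu(I)\leq AD(|I|),\qquad\text{where }D(\rho)=\rho\max\{1,(Q\rho)^{\sigma-1}\}.
\]
Such a measure resembles a bounded density down to scale $1/Q$, and is $\sigma$-dimensional below that scale. Regularity is preserved if $\mu$ or $Q$ is decreased, or if $\mu$ is convolved with a measure of mass at most one. The aim of this section is the following estimate.

\begin{theorem}\label{fourier}
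Let $d\geq2$ and $\eps>0$. There are an integer $k$ and a constant $C$, depending only on $\sigma,d,\eps$, with the following property. For every $(A,Q)$-regular measure $\mu$ on $[-1,1]$, the function
\[
\Phi(t)=\iint|\hat\mu(t(x-x'))|^k\,\mu(\dd x)\,\mu(\dd x')
\]
satisfies
\[
\int_{|t|\geq Q}\Phi(t)^d\,\dd t\leq CA^{2d}Q^{1-d+\eps}.
\]
\end{theorem}

For the uniform distribution $\Phi(t)$ has order $1/|t|$. Up to the factor $Q^\eps$, a regular measure thus does as well as one with a density.

We first quote the incidence estimate. Here $|\cdot|$ denotes area.

\begin{theorem}[Wang and Wu {\cite[Theorem 2.1]{ww}}]\label{wangwu}
Let $0<\eps_2<\eps_1<1$ and $\eps>0$. There is $c>0$ such that the following holds for all $\delta\in(0,1)$. Let $\mathbb L$ be a set of lines in the plane with $\delta$-separated directions. For $\ell\in\mathbb L$, let $Y(\ell)$ be a union of $\delta$-discs lying in the unit disc and in the $\delta$-neighbourhood of $\ell$. Suppose that $|Y(\ell)|\geq\lambda\delta$, and that $|Y(\ell)\cap J|\leq\delta^{\eps_2}|Y(\ell)|$ for every piece $J$ of that neighbourhood of length $\delta^{\eps_1}$. Then
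\[
\Big|\bigcup_{\ell\in\mathbb L}Y(\ell)\Big|\geq c\,\delta^{\eps+\eps_1/2}\lambda^{1/2}\sum_{\ell\in\mathbb L}|Y(\ell)|.
\]
\end{theorem}

Rescaling, replacing points by discs, and taking $\eps_1=\eta$, $\eps_2=\eta^2/2$ and $\eps=\eta/2$ gives the form we shall use. It is trivial for $\delta$ bounded away from zero.

\begin{corollary}\label{wwdiscrete}
Let $K\geq1$, $\eta\in(0,1)$ and $\delta\in(0,1]$. Let $\mathbb L$ be a set of lines $y=a\tau+b$ with $|a|,|b|\leq K$ and $(\delta/K)$-separated slopes. For each $\ell\in\mathbb L$, let $T_\ell\subset[-K,K]$ be a $(\delta/K)$-separated set of at least $M\geq1$ points such that
\[
\#(T_\ell\cap J)\leq K|J|^\eta\,\#T_\ell\qquad\text{for all intervals $J$ with $|J|\geq\delta$}.
\]
Then at least $c\,\delta^\eta(M\delta)^{1/2}M\,\#\mathbb L$ squares of side $\delta$ are needed to cover the points $(\tau,a\tau+b)$ with $\ell\in\mathbb L$ and $\tau\in T_\ell$. Here $c$ depends only on $K$ and $\eta$.
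\end{corollary}

We turn this into a third moment bound for projections. Let $\Pi_t(x,\xi)=\xi-tx$. For a measure $m$ on $[-1,1]\times\RR$, for $j\in\ZZ$ and for $N\geq1$, define
\begin{align*}
F_m(t,j)&=m\{z:\ j\leq\Pi_tz<j+1\},\\
\Gamma_m(N)&=\sup\frac{m\{(x,\xi):\ |x-x_0|\leq\rho,\ |\xi-tx-y|\leq N\rho\}^2}{N\rho^2}.
\end{align*}
The supremum is over $x_0,t,y\in\RR$ and $1/N\leq\rho\leq1$.

\begin{lemma}\label{projection}
Let $m$ be finite, let $\mathcal I$ be an interval of length $R\geq2$, and put
\[
F_*=\sup_{t\in\mathcal I,\,j\in\ZZ}F_m(t,j),\qquad B=\sup_{N\geq1}\min\{NF_*^2,\Gamma_m(N)\}.
\]
Then, for every $\eps>0$,
\[
\int_{\mathcal I}\sum_jF_m(t,j)^3\,\dd t\leq C_\eps R^\eps B\|m\|.
\]
\end{lemma}

\begin{proof}
The shears $(x,\xi)\mapsto(x,\xi-t_1x)$ translate $t$ and preserve $\Gamma_m$. It therefore suffices to bound the sum over the integers $t\in[0,R)$, assuming $F_m\leq F_*$ for these $t$. Since $\sum_jF_m(t,j)=\|m\|$, the terms with $F_m^2\leq B/R$ contribute at most $2B\|m\|$. Since $F_*^2\leq\Gamma_m(1)$, we have $F_*^2\leq B$. The other terms thus fall into $O(\log R)$ classes
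\[
\TT=\{(t,j):\ \lambda\leq F_m(t,j)<2\lambda\}.
\]
Fix a non-empty class and a small $\eta>0$. We shall prove that
\begin{equation}\label{goal}
\lambda^3\#\TT\leq CR^{10\eta}B\|m\|.
\end{equation}

We begin with the standard two-ends reduction. For a point $z$, let $T(z)=\{t:(t,\lfloor\Pi_tz\rfloor)\in\TT\}$, so that $\int\#T(z)\,m(\dd z)\geq\lambda\#\TT$. If $T(z)$ is not empty, choose a dyadic interval $J(z)$, of length between $1$ and $2R$, which maximises $|J|^{-\eta}\#(T(z)\cap J)$. The set $T'(z)=T(z)\cap J(z)$ has at least $(2R)^{-\eta}\#T(z)$ elements, and for every interval $J'$ of length at least one,
\begin{equation}\label{twoends}
\#(T'(z)\cap J')\leq C\big(|J'|/|J(z)|\big)^\eta\,\#T'(z).
\end{equation}
By pigeonholing, there are powers of two $M\leq N\leq2R$ such that the set $Z$ of points with $|J(z)|=N$ and $M\leq\#T'(z)<2M$ satisfies
\begin{equation}\label{pigeon}
M\,m(Z)\geq cR^{-2\eta}\lambda\#\TT.
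\end{equation}

Next we rescale. For a dyadic interval $J=[t_J,t_J+N)$ and $w\in\ZZ$, let
\[
Z_{J,w}=\{z\in Z:\ J(z)=J,\ wN\leq\Pi_{t_J}z<(w+1)N\}.
\]
These sets partition $Z$. Fix one of positive measure. For $z=(x,\xi)$ in it and $t\in J$, put
\[
z'=(x,N^{-1}\Pi_{t_J}z-w)\in[-1,1]\times[0,1],\qquad\tau=\frac{t-t_J}N\in[0,1],\qquad\delta=\frac1N.
\]
Then $\Pi_\tau z'=N^{-1}\Pi_tz-w$. Let $m'$ be the image of $m|_{Z_{J,w}}$ under $z\mapsto z'$. It gives mass at most $\Lambda\rho$ to every square of half-side $\rho\in[\delta,1]$, where $\Lambda=(N\Gamma_m(N))^{1/2}$. Hence
\[
\int_2^3(m'\otimes m')\{|\Pi_{\tau_0}(z_1-z_2)|\leq\delta\}\,\dd\tau_0
\leq C\iint\frac{\delta\,m'(\dd z_1)\,m'(\dd z_2)}{\max\{\delta,|z_1-z_2|\}}\leq C\delta\Lambda\|m'\|\log(2N).
\]
Choose $\tau_0\in[2,3]$ at which the integrand on the left obeys this bound. Apply the Cauchy--Schwarz inequality to the masses of the strips $\{i\delta\leq\Pi_{\tau_0}<(i+1)\delta\}$, and keep every second strip of positive mass. This gives a set $P\subset Z_{J,w}$ such that the numbers $\Pi_{\tau_0}z'$, $z\in P$, are $\delta$-separated and
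\[
\#P\geq\frac{cN\,m(Z_{J,w})}{\Lambda\log(2N)}.
\]

To $z\in P$ assign the line with slope $a=\Pi_{\tau_0}z'$ and intercept $b=x$. With $\tau'=1/(\tau_0-\tau)$ we have $a\tau'+b=\tau'\Pi_\tau z'$. The map $\tau\mapsto\tau'$ is bi-Lipschitz on $[0,1]$. By \eqref{twoends}, Corollary \ref{wwdiscrete} therefore applies, with an absolute constant $K$, to these lines and the sets $\{\tau':t\in T'(z)\}$. Points which come from the same pair $(t,\lfloor\Pi_tz\rfloor)$ lie in one square of side $\delta$. So the number of distinct such pairs, with $z\in P$ and $t\in T'(z)$, is at least
\[
cN^{-\eta}(M/N)^{1/2}M\,\#P\geq cR^{-2\eta}\big(M/\Gamma_m(N)\big)^{1/2}M\,m(Z_{J,w}).
\]

Each such pair $(t,j)$ belongs to $\TT$ and has $t\in J$ and $|j-wN|\leq2N$. It is thus counted for at most five choices of $(J,w)$. Summing over $(J,w)$ and using \eqref{pigeon} gives
\[
\#\TT\geq cR^{-4\eta}\big(M/\Gamma_m(N)\big)^{1/2}\lambda\#\TT,
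\]
that is, $M\lambda^2\leq CR^{8\eta}\Gamma_m(N)$. Also $M\lambda^2\leq NF_*^2$. Hence $M\lambda^2\leq CR^{8\eta}B$, and \eqref{goal} follows from \eqref{pigeon}.
\end{proof}

We apply the lemma to the product of a regular measure and a power spectrum. For any measure $\nu$ with $\|\nu\|\leq1$ and any interval $J$,
\begin{equation}\label{spectrum}
\int_J|\hat\nu(\xi)|^2\,\dd\xi\leq C|J|\iint\ee^{-|J|^2(x-y)^2/2}\nu(\dd x)\,\nu(\dd y)\leq C|J|\sup_{|I|=1/|J|}\nu(I).
\end{equation}
The first inequality follows on bounding the indicator of $J$ by a Gaussian.

\begin{lemma}\label{product}
Let $\mu$ and $\nu$ be $(A,Q)$-regular, with $\mu$ supported in $[-1,1]$. Let $m=\mu(\dd x)|\hat\nu(\xi)|^2\dd\xi$ and $R\geq Q$. Then
\begin{equation}\label{supbound}
F_m(t,j)\leq CA^2Q^{-1}(Q/R)^\kappa,\qquad t\geq R,\ j\in\ZZ.
\end{equation}
If $\nu$ has a square integrable density, then $H_\nu(t)=\sum_jF_m(t,j)^2$ satisfies, for every $\eta>0$,
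\begin{equation}\label{Hbound}
\int_R^{2R}H_\nu(t)^2\,\dd t\leq C_\eta R^\eta B_R\|\nu\|_2^4,\qquad\text{where }B_R=A^4Q^{-1}(Q/R)^{\kappa^2}.
\end{equation}
\end{lemma}

\begin{proof}
The function $D_2(\rho)=D(\rho)^2/\rho=\rho\max\{1,(Q\rho)^{\kappa-1}\}$ is increasing. Since $Q\geq1$, it satisfies $D_2(\rho)D_2(\rho')\leq D_2(\rho\rho')$ for $\rho,\rho'\leq1$. Put $\beta=D_2(1/R)=Q^{-1}(Q/R)^\kappa$.

In the strip defining $F_m(t,j)$, the variable $\xi$ lies in an interval of length $3t$. For each $\xi$, the variable $x$ lies in an interval of length $1/t$. By \eqref{spectrum},
\[
F_m(t,j)\leq CA^2tD(1/t)^2=CA^2D_2(1/t)\leq CA^2\beta,
\]
which is \eqref{supbound}. In the same way, the parallelogram in the definition of $\Gamma_m(N)$ has mass at most $CA^2D(\rho)D(\rho')/\rho'$, where $\rho'=1/(N\rho)\leq1$. Therefore
\[
\Gamma_m(N)\leq CA^4\sup_\rho D_2(\rho)D_2(\rho')\leq CA^4D_2(1/N).
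\]
For $N\leq1/\beta$ we have $N\beta^2\leq\beta\leq D_2(\beta)$, and for $N\geq1/\beta$ we have $D_2(1/N)\leq D_2(\beta)$. So Lemma \ref{projection} applies on $[R,2R]$ with $B\leq CA^4D_2(\beta)=CB_R$. Finally, $H_\nu(t)^2\leq\|m\|\sum_jF_m(t,j)^3$ by the Cauchy--Schwarz inequality, and $\|m\|\leq2\pi\|\nu\|_2^2$.
\end{proof}

The function $\Phi(t)$ involves only the strip through the origin, whereas $H_\nu(t)$ involves all the strips of slope $t$. To compare them we dominate $|\hat\mu|^k$ by convolutions of power spectra. The next lemma uses a dichotomy familiar from Bourgain's work on the sum-product problem \cite{bourgain}: convolution either flattens a density or reveals additive structure.

\begin{lemma}\label{majorant}
Let $\mu$ be $(A,Q)$-regular on $[-1,1]$, let $R\geq2$ and $\eta>0$, and put $J=\lceil2/\eta\rceil$ and $k=2^{J+1}$. There are a Schwartz function $\omega$, depending only on $\eta$, and at most $J$ pairs $(u_i,p_i)$ of $(A,Q)$-regular square integrable densities, with $\|u_i\|_2\leq\|p_i\|_2$ and $p_i\neq0$, such that
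\[
|\hat\mu(\xi)|^k\leq C_\eta R^{-2}+C_\eta R^{2\eta}\sum_i\|p_i\|_2^{-2}\big(|\hat u_i|^2*|\hat p_i|^2*|\omega|\big)(\xi),\qquad|\xi|\leq4R.
\]
\end{lemma}

\begin{proof}
Let $p_0$ be the convolution of $\mu$ with the uniform law on $[-1/(4R),1/(4R)]$. Then $\|p_0\|_\infty\leq2R$, and $|\hat\mu|\leq2|\hat p_0|$ on $[-4R,4R]$. Given $p_i$, let $P_i(x)=\int p_i(x+y)p_i(y)\,\dd y$ and define
\[
E_i=\{P_i>R^{-\eta}\|p_i\|_2^2\},\qquad q_i=P_i\mathbf 1_{E_i},\qquad p_{i+1}=P_i-q_i,\qquad u_i=R^{-\eta}\|p_i\|_2^2\mathbf 1_{E_i}.
\]
For $i<J$, the last three functions lie between $0$ and $P_i$. So they are regular and supported in $[-k,k]$. In particular $\|u_i\|_2^2\leq\|u_i\|_\infty\leq\|p_i\|_2^2$. Also $\|p_{i+1}\|_\infty\leq R^{-\eta}\|p_i\|_\infty$, whence $|\hat p_J|\leq C/R$.

We have $|\hat p_i|^2=\hat P_i\leq|\hat q_i|+|\hat p_{i+1}|$ and $|\hat q_i|\leq1$. Thus $|\hat p_i|^{2l}\leq C_l(|\hat q_i|^2+|\hat p_{i+1}|^l)$ for $l\geq2$. Iterating,
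\[
|\hat p_0|^k\leq C\Big(|\hat p_J|^2+\sum_{i<J}|\hat q_i|^2\Big).
\]
Indices with $p_i=0$ may be omitted. For the others $q_i=R^\eta\|p_i\|_2^{-2}u_iP_i$. Hence $\hat q_i=R^\eta\,\hat u_i*g_i$, where $g_i=|\hat p_i|^2/(2\pi\|p_i\|_2^2)$ is a probability density. Multiplying $q_i$ by a fixed smooth cut-off function equal to one on $[-k,k]$ shows that $\hat q_i=\hat q_i*\omega$ for a fixed Schwartz function $\omega$. Jensen's inequality now gives $|\hat q_i|^2\leq CR^{2\eta}|\hat u_i|^2*g_i*|\omega|$.
\end{proof}

\noindent\emph{Proof of Theorem \ref{fourier}.}
Choose $\eta>0$ with $5\eta<\min\{\eps,\kappa^2\}$, and take $k$ from Lemma \ref{majorant}. Let $R\geq Q$ and $R\leq t\leq2R$. For a pair $(u,p)$ given by that lemma, put $m_1=\mu(\dd x)|\hat u(\xi)|^2\dd\xi$ and $m_2=\mu(\dd x)|\hat p(\xi)|^2\dd\xi$. As $|\hat p|^2$ is even,
\begin{align*}
\iint\big(|\hat u|^2*|\hat p|^2*|\omega|\big)(t(x-x'))\,\mu(\dd x)\,\mu(\dd x')
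&=\iint|\omega(\Pi_tz_2-\Pi_tz_1)|\,m_1(\dd z_1)\,m_2(\dd z_2)\\
&\leq C\sum_{j,j'}\frac{F_{m_1}(t,j)F_{m_2}(t,j')}{1+(j-j')^2}\\
&\leq CH_u(t)^{1/2}H_p(t)^{1/2}.
\end{align*}
By \eqref{Hbound} and the Cauchy--Schwarz inequality, $\int_R^{2R}H_uH_p\,\dd t\leq CR^\eta B_R\|p\|_2^4$. Since $B_R\geq1/R$, Lemma \ref{majorant} gives
\begin{equation}\label{dyadic}
\int_R^{2R}\Phi(t)^2\,\dd t\leq CR^{5\eta}B_R.
\end{equation}

We also have $\hat\mu=\hat\mu*\omega$, so that $|\hat\mu|^k\leq|\hat\mu|^2\leq C|\hat\mu|^2*|\omega|$. Fixing $x'$ and applying \eqref{supbound} with $\nu=\mu$ shows that $\Phi(t)\leq CA^2/Q$ for $t\geq Q$. Together with \eqref{dyadic}, this yields
\[
\int_R^{2R}\Phi(t)^d\,\dd t\leq CA^{2d}Q^{1-d}R^{5\eta}(Q/R)^{\kappa^2}.
\]
Now sum over $R=Q,2Q,4Q,\ldots$ and note that $\Phi$ is even. \hfill$\square$

\section{A squared central limit theorem in total variation}\label{secclt}

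Let $S=n^{-1/2}(X_1+\cdots+X_n)$ have law $\LL(S)$ and characteristic function $\varphi_n$, and let $\phi$ be the standard normal density. If $\EE|X|^r<\infty$ for an integer $r\geq4$, the Edgeworth density of $S$ has the form
\[
\psi_{n,r}(x)=\phi(x)\Big\{1+\sum_{j=1}^{r-3}n^{-j/2}e_j(x)\Big\},
\]
where $e_j$ is a polynomial with the parity of $j$. By \cite[Theorem 9.10]{br},
\begin{equation}\label{edgeworth}
\Big|\frac{\dd^i}{\dd\xi^i}\big(\varphi_n-\hat\psi_{n,r}\big)(\xi)\Big|\leq Cn^{-(r-2)/2}\ee^{-c\xi^2},\qquad|\xi|\leq c\sqrt n,\quad i=0,1.
\end{equation}
Let $G_{n,r}$ be the image of the signed measure $\psi_{n,r}$ under $x\mapsto x^2$. The odd terms cancel, so $G_{n,r}$ involves only integer powers of $n^{-1}$, and
\begin{equation}\label{symmetry}
G_{n,4}=\chi^2_{(1)}.
\end{equation}
This is the symmetry that lies behind \eqref{gprbound}.

\begin{theorem}\label{main}
Let $X$ have mean zero, variance one and $s=s(X)>1/2$, and let $d\geq2$. Then $\dTV(W_d,\chi^2_{(d)})\to0$ as $n\to\infty$. If also $\EE|X|^r<\infty$ for an integer $r\geq4$, then
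\begin{equation}\label{mainbound}
\|\LL(W_d)-G_{n,r}^{*d}\|\leq C\big(n^{-(r-2)/2}+n^{-a}\big)\qquad\text{for every }a<\frac{d-1}{4(1-s)}.
\end{equation}
When $s=1$, every finite $a$ is allowed. The constant depends on $d$, $r$, $a$ and the law of $X$.
\end{theorem}

Taking $r=4$ and using \eqref{symmetry} gives the following rates.

\begin{corollary}\label{rates}
Let $s>1/2$ and $\EE X^4<\infty$. Then $\dTV(W_d,\chi^2_{(d)})=O(n^{-1})$ if $d\geq3$, or if $d=2$ and $s>3/4$. If $d=2$ and $s\leq3/4$, the distance is $O(n^{-a})$ for every $a<1/(4(1-s))$.
\end{corollary}

\noindent\emph{Proof of Theorem \ref{main}.}
We first show that removing the high frequencies from $\LL(S)$ hardly changes the law of $W_d$. We then approximate what is left. Throughout, $n$ is large, and a quantity is called \emph{negligible} if it is $O(n^{-K})$ for every $K$.

\medskip
\noindent{\bf Proof Part I: Removing the high frequencies}

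\medskip
Fix $\sigma\in(1/2,s)$, and choose $k_0$ such that $T=X_1+\cdots+X_{k_0}$ has $\dim T>\sigma$. The set of $x$ for which $\sup_{\rho>0}\rho^{-\sigma}\PP(|T-x|\leq\rho)=\infty$ has zero $\sigma$-dimensional Hausdorff measure \cite[Theorem 6.9]{mattila}. It therefore does not carry $\LL(T)$, and the supremum is bounded on some bounded set of positive probability. Restricting to that set, we can write
\begin{equation}\label{split}
\LL(T)=a_0\gamma+(1-a_0)\gamma',\qquad a_0>0.
\end{equation}
Here $\gamma$ and $\gamma'$ are probability measures, and $\gamma$ satisfies the assumptions of the next lemma, which is proved in Section \ref{secproofs}.

\begin{lemma}\label{frostman}
Let $\gamma$ be a probability measure with bounded support such that $\gamma(I)\leq C_0|I|^\sigma$ for all intervals $I$. Then, for $\xi\neq0$, $K>0$ and $l\geq2$,
\begin{align}
1-|\hat\gamma(\xi)|^2&\geq c\min\{\xi^2,|\xi|^{-2(1-\sigma)/\sigma}\},\label{cramer}\\
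\int_{-K}^K|\hat\gamma(\xi)|^l\,\dd\xi&\leq C\big(l^{-1/2}+l^{-(1+\sigma)/2}K^{1-\sigma}\big).\label{halasz}
\end{align}
The constants depend only on $\gamma$ and $\sigma$.
\end{lemma}

Let $0<\eps<1/10$, take $k$ from Theorem \ref{fourier}, and put
\[
Q_n=n^{1/(2(1-\sigma))},\qquad Q=n^{-3\eps}Q_n,\qquad L=n^\eps.
\]
By \eqref{split}, $|\varphi_n(\xi)|\leq\exp\{-cn(1-|\hat\gamma(\xi/\sqrt n)|^2)\}$. So \eqref{cramer} gives
\begin{equation}\label{cfbounds}
|\varphi_n(\xi)|\leq
\begin{cases}
\ee^{-c\xi^2},&|\xi|\leq\sqrt n,\\
\exp\{-cn^{2\eps(1-\sigma)/\sigma}\},&\sqrt n/2\leq|\xi|\leq n^{-\eps}Q_n.
\end{cases}
\end{equation}

We next extract $k+1$ regular convolution factors from $\LL(S)$. Divide the summands into groups of $k_0$, and mark a group if its sum is drawn from $\gamma$ in \eqref{split}. Let $l=\lfloor a_0n/(2k_0(k+1))\rfloor$. Outside an event of negligible probability, at least $(k+1)l$ groups are marked. Let
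\[
Y=n^{-1/2}\sum_{i=1}^l(U_i-\EE U_i),
\]
where the $U_i$ are independent with law $\gamma$, and let $\mu_0$ be the restriction of $\LL(Y)$ to $[-\log n,\log n]$. By Hoeffding's inequality, $1-\|\mu_0\|$ is negligible. Conditioning on the marks, we obtain a measure $\nu$ with $\|\nu\|\leq1$ such that
\[
P:=\mu_0^{*(k+1)}*\nu\leq\LL(S)\qquad\text{and}\qquad\|\LL(S)-P\|\text{ is negligible}.
\]
For an interval $I$ of length $\rho$, Esseen's concentration inequality \cite[Chapter III, Lemma 3]{petrov} and \eqref{halasz} give
\[
\mu_0(I)\leq C\rho\int_{|\xi|\leq1/\rho}|\hat\gamma(\xi/\sqrt n)|^l\,\dd\xi\leq C\rho\big(1+n^{-1/2}\rho^{\sigma-1}\big)=C\rho\big(1+(Q_n\rho)^{\sigma-1}\big).
\]
Hence the image $\mu$ of $\mu_0$ under $x\mapsto x/\log n$ is a $(C\log n,Q)$-regular measure on $[-1,1]$. Let $\Phi$ be the function associated with $\mu$ in Theorem \ref{fourier}.

We now use the symmetrisation of Weyl and G\"otze \cite{gotze}. Put $\nu_1=\mu_0^{*k}*\nu$. For all real $t$ and $b$, the Cauchy--Schwarz inequality gives
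\begin{align}
\Big|\int\ee^{\ii tx^2+\ii bx}P(\dd x)\Big|^2
&\leq\int\Big|\int\ee^{\ii t(x+y)^2+\ii bx}\mu_0(\dd x)\Big|^2\nu_1(\dd y)\nonumber\\
&\leq\iint|\hat\nu_1(2t(x-x'))|\,\mu_0(\dd x)\,\mu_0(\dd x')\leq\Phi(2t\log^2n).\label{weyl}
\end{align}

Fix a smooth even function $\theta:\RR\to[0,1]$, equal to one on $[-1/2,1/2]$ and supported in $[-1,1]$. Define $w(x)=\theta(x/L)$, and define a real function $f_n$ by
\[
\hat f_n(\xi)=\varphi_n(\xi)\,\theta(\xi/\sqrt n).
\]
Thus $f_n$ is the convolution of $\LL(S)$ with a Schwartz kernel of width $n^{-1/2}$. From this and \eqref{cfbounds},
\begin{equation}\label{fn}
\int(1+x^2)|f_n(x)|\,\dd x+\|f_n\|_\infty+\|f_n'\|_\infty\leq C.
\end{equation}
Let $\alpha$ and $\beta$ be the images of $wP$ and $wf_n$ under $x\mapsto x^2$. Both are supported in $[0,L^2]$, so Plancherel's theorem and the Cauchy--Schwarz inequality give
\begin{equation}\label{planch}
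\|\alpha^{*d}-\beta^{*d}\|^2\leq CL^2\int|\hat\alpha(t)^d-\hat\beta(t)^d|^2\,\dd t.
\end{equation}

Suppose first that $|t|\leq Q$, and let $h_t(x)=w(x)\ee^{\ii tx^2}$. Integration by parts gives
\[
|\hat h_t(\xi)|\leq C_jL\min\{1,(QL/|\xi|)^j\}\qquad\text{for every }j.
\]
As $QL=n^{-2\eps}Q_n$, the integral of $|\hat h_t|$ over $|\xi|\geq n^{-\eps}Q_n$ is negligible. On the complementary range $\varphi_n-\hat f_n$ is negligible, by \eqref{cfbounds}. Parseval's identity therefore shows that
\begin{equation}\label{lowt}
\sup_{|t|\leq Q}|\hat\alpha(t)-\hat\beta(t)|\quad\text{is negligible}.
\end{equation}
Since $\hat\alpha$ and $\hat\beta$ are bounded, this range makes a negligible contribution to \eqref{planch}.

Now let $|t|\geq Q$. Writing $w$ as a Fourier integral and using $\|\hat w\|_1=\|\hat\theta\|_1$, we obtain from \eqref{weyl} that $|\hat\alpha(t)|^2\leq C\Phi(2t\log^2n)$. By Theorem \ref{fourier},
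\[
\int_{|t|\geq Q}|\hat\alpha(t)|^{2d}\,\dd t\leq C(\log n)^{2d}Q^{1-d+\eps}.
\]
The integral of $\ee^{\ii tx^2}$ over any interval is at most $C|t|^{-1/2}$ in modulus. So, by \eqref{fn},
\[
|\hat\beta(t)|\leq C|t|^{-1/2}\|(wf_n)'\|_1\leq CL|t|^{-1/2},\qquad\int_{|t|\geq Q}|\hat\beta(t)|^{2d}\,\dd t\leq CL^{2d}Q^{1-d}.
\]
Hence \eqref{planch} is at most $CL^{2d+2}Q^{1-d+\eps}$. Given a positive $a<(d-1)/(4(1-s))$, we may choose $\sigma$ close enough to $s$, and then $\eps$ small enough, that
\begin{equation}\label{partone}
\|\alpha^{*d}-\beta^{*d}\|\leq Cn^{-a}.
\end{equation}

\medskip
\noindent{\bf Proof Part II: Low frequencies and symmetry}

\medskip
If $\EE|X|^r<\infty$, put $\psi=\psi_{n,r}$. The law of $X$ is not a lattice law, so $\varphi_n$ and $\varphi_n'$ are exponentially small for $c\sqrt n\leq|\xi|\leq\sqrt n$. Combining this with \eqref{edgeworth} and the inequality $\|u\|_1\leq C(\|\hat u\|_2+\|\hat u'\|_2)$ gives
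\[
\|f_n-\psi\|_1\leq Cn^{-(r-2)/2}.
\]
If only the variance is assumed finite, put $\psi=\phi$. By the central limit theorem, \eqref{cfbounds} and dominated convergence, $f_n\to\phi$ uniformly. With \eqref{fn}, this gives $\|f_n-\psi\|_1\to0$.

Let $G$ be the image of $\psi$ under $x\mapsto x^2$, which is $G_{n,r}$ in the first case and $\chi^2_{(1)}$ in the second. Up to a negligible term, $\|\beta-G\|\leq\|f_n-\psi\|_1$. Since $\alpha\leq\LL(S^2)$, we have $\|\LL(S^2)-\alpha\|=1-\hat\alpha(0)$. By \eqref{lowt} and $\hat G(0)=1$, this is at most $\|\beta-G\|$ plus a negligible term. All these measures have bounded norm, so \eqref{partone} yields
\[
\|\LL(W_d)-G^{*d}\|\leq C\|f_n-\psi\|_1+Cn^{-a}.
\]
Both assertions follow. \hfill$\square$

\vspace{3mm}

As in \eqref{gprbound}, the constant can be taken independent of the number of degrees of freedom.

\begin{theorem}\label{uniform}
Let $X$ have mean zero, variance one, $\EE X^4<\infty$ and $s(X)>1/2$. There is a constant $C$, depending only on the law of $X$, such that for all $n\geq1$, all $d\geq3$ and all bounded measurable $h$,
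\[
|\EE h(W_d)-\chi^2_{(d)}h|\leq\frac Cn\sup_x|h(x)|.
\]
\end{theorem}

The proof uses a fourth moment version of the smooth test function bound of \cite{gpr}. It is proved in Section \ref{secproofs}.

\begin{lemma}\label{smooth}
If $X$ has mean zero, variance one and $\EE X^4<\infty$, then for $h\in C^4[0,\infty)$,
\[
|\EE h(S^2)-\chi^2_{(1)}h|\leq\frac Cn\max_{2\leq j\leq4}\|h^{(j)}\|_\infty.
\]
\end{lemma}

\noindent\emph{Proof of Theorem \ref{uniform}.}
Let $\Delta_d=\LL(W_d)-\chi^2_{(d)}$, and let $g_d$ be the $\chi^2_{(d)}$ density. For $d\geq3$, unimodality gives $\|g_d'\|_1=2\|g_d\|_\infty\leq Cd^{-1/2}$. For $d\geq12$, write $g_d$ as a convolution of four such densities with nearly equal indices. This shows that $\|g_d^{(j)}\|_1\leq C/d$ for $2\leq j\leq4$.

Let $d\geq24$, and split it as $d=d_1+d_2$ with $|d_1-d_2|\leq1$. Then
\[
\Delta_d=\Delta_{d_1}*\Delta_{d_2}+\Delta_{d_1}*\chi^2_{(d_2)}+\Delta_{d_2}*\chi^2_{(d_1)}.
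\]
If $|u|\leq1$, the derivatives of orders two to four of $x\mapsto\int u(x+y)g_{d_2}(y)\,\dd y$ are bounded by $C/d_2$. Applying Lemma \ref{smooth} to the $d_1$ squares one at a time gives $\|\Delta_{d_1}*\chi^2_{(d_2)}\|\leq Cd_1/(nd_2)$. The last term is treated in the same way, and so
\[
\|\Delta_d\|\leq\|\Delta_{d_1}\|\,\|\Delta_{d_2}\|+C_1/n,
\]
with $C_1$ independent of $d$ and $n$. By Corollary \ref{rates} there is $C_2\geq2C_1$ such that $\|\Delta_d\|\leq C_2/n$ for $3\leq d<24$. When $n\geq2C_2$, induction extends this bound to all $d\geq3$. For smaller $n$, use $\|\Delta_d\|\leq2$. \hfill$\square$

\begin{remark}
The restriction $d\geq2$ in Theorem \ref{main} is necessary, because $S^2$ is singular whenever $S$ is. Also, the constant in Theorem \ref{uniform} cannot be bounded in terms of moments alone, since a lattice law can be approximated by laws with densities. Our proof does not give it explicitly.
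\end{remark}

\section{Application to singular distributions}\label{secsing}

Let $\zeta_1,\zeta_2,\ldots$ be independent random signs, each equal to $\pm1$ with probability $1/2$. We begin with the Cantor distribution, which also shows that the order $n^{-1}$ is exact.

\begin{corollary}\label{cantor}
Let $X=\sqrt8\sum_{j\geq1}3^{-j}\zeta_j$. Then $\dTV(S,N(0,1))=1$ for every $n$, while for every $d\geq2$,
\[
\lim_{n\to\infty}n\,\dTV(W_d,\chi^2_{(d)})=\frac d{10}\big\|\chi^2_{(d+4)}-2\chi^2_{(d+2)}+\chi^2_{(d)}\big\|>0.
\]
\end{corollary}

\begin{proof}
The characteristic function of $X/\sqrt8$ takes the same non-zero value at all the points $2\pi3^j$. Thus $S$ is not absolutely continuous, and by the Jessen--Wintner law of pure types \cite{jw} it is singular.

After an affine map, $X_1+X_2$ has independent ternary digits with probabilities $1/4$, $1/2$ and $1/4$. Its dimension is the entropy of a digit divided by $\log3$, so that $s\geq3\log2/(2\log3)>3/4$. The variable $X$ is symmetric, and its fourth cumulant is $-8/5$. Hence
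\[
\psi_{n,6}(x)=\phi(x)\Big\{1-\frac{x^4-6x^2+3}{15n}\Big\},\qquad G_{n,6}=\chi^2_{(1)}-\frac1{5n}\big(\chi^2_{(5)}-2\chi^2_{(3)}+\chi^2_{(1)}\big).
\]
Now apply Theorem \ref{main} with $r=6$ and some $a>1$.
\end{proof}

\begin{remark}
The dimension of $X$ itself may be arbitrarily small. Rossi and Shmerkin \cite{rs} showed that the convolution powers of a uniformly perfect measure have dimension tending to one. This class includes every Ahlfors regular measure of positive dimension. For these laws $s=1$, and \eqref{mainbound} gives expansions of every order in total variation, for every $d\geq2$.
\end{remark}

We now show that both the threshold and the exponent in Theorem \ref{main} are best possible. The examples are built on the additive groups of Erd\H os and Volkmann \cite{ev}, and part (i) is the counterpart of Falconer's lattice example \cite{falc}.

\begin{theorem}\label{sharp}
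For every $s\in[1/2,1)$ there is a bounded symmetric $X$, with variance one and $\dim X=s(X)=s$, which has the following property.
\begin{enumerate}
\item[(i)] If $s=1/2$, then $\dTV(W_d,\chi^2_{(d)})=1$ for all $n$ and $d$.
\item[(ii)] If $s>1/2$, then for all $d\geq2$ and $r\geq4$,
\[
\limsup_{n\to\infty}\,n^a\|\LL(W_d)-G_{n,r}^{*d}\|=\infty\qquad\text{for every }a>\frac{d-1}{4(1-s)}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $b_0=0$, $a_i=i(b_{i-1}+1)$ and $b_i=\lceil a_i/s\rceil+i$. Let $\mathcal J$ be the set of integers in $\bigcup_i(b_{i-1},a_i]$, and put
\[
V=\sum_{j\in\mathcal J}2^{-j}\zeta_j,\qquad v^2=\EE V^2,\qquad X=V/v.
\]
We have $a_i/b_i\to s$, and $\mathcal J$ has lower density $s$. An interval of length $2^{-j}$ contains $V$ with probability at most $2^{1-\#(\mathcal J\cap[1,j])}$. Therefore $\PP(X\in I)\leq C_\sigma|I|^\sigma$ for every $\sigma<s$, and $\dim X\geq s$. On the other hand, for every $i$, a sum of $n$ copies of $V$ lies within $n2^{-b_i}$ of $2^{-a_i}\ZZ\cap[-n,n]$. Its dimension is thus at most $s$.

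(i) Here $b_i=2a_i+i$. By the last observation, $nv^2W_d$ lies within $2dn^22^{-b_i}$ of $4^{-a_i}\ZZ\cap[0,dn^2]$. This neighbourhood has Lebesgue measure at most $C_{n,d}2^{-i}$. Letting $i\to\infty$ shows that $W_d$ is singular.

(ii) We let $i\to\infty$ and take $n=4^{b_i-a_i}$ and $\Omega=2\pi v2^{b_i}$. Then $\Omega=n^{1/(2(1-s))+o(1)}$. As $n$ is even, $\varphi_n\geq0$. Moreover,
\[
\varphi_n(\Omega+y)=\prod_{j\in\mathcal J}\cos^n\Big(2^{-j}\Big(2\pi2^{a_i}+\frac y{v\sqrt n}\Big)\Big).
\]
Let $|y|\leq1$. Modulo $2\pi$, the angles are $O(2^{-j}n^{-1/2})$ for $j\leq a_i$ and $O(2^{a_i-j})$ for $j>b_i$. Their squares sum to $O(1/n)$, so $\varphi_n(\Omega+y)\geq c$. Also $\varphi_n(y)\geq1/2$. Hence the characteristic function $\varphi$ of $\mathbf S=(S_1,\ldots,S_d)$ is non-negative, and it is at least $c$ on the unit ball centred at $(\Omega,0,\ldots,0)$. By \eqref{halasz},
\[
\int_{-2\Omega}^{2\Omega}\varphi_n(\xi)\,\dd\xi\leq C_\sigma(1+n^{-1/2}\Omega^{1-\sigma})\qquad\text{for every }\sigma\in(1/2,s).
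\]
It follows that
\begin{equation}\label{mass}
\int_{|\xi|\leq2\Omega}\varphi(\xi)\,\dd\xi\leq n^{o(1)}.
\end{equation}

Let $\Theta$ be uniform on the unit sphere of $\RR^d$, and let $\mathbf Z$ be an independent standard normal vector. Put $\tau=n^\eps$ with $0<\eps<1/2$, and consider the radial test function
\[
h(x)=\big(1-\ee^{-\tau^2|x|^2/2}\big)^d\,\EE\,\ee^{\ii\Omega\Theta\cdot x}.
\]
The second factor is at most $C(\Omega|x|)^{-(d-1)/2}$ in modulus, so $\|h\|_\infty\leq C(\tau/\Omega)^{(d-1)/2}$. Expanding the first factor gives
\[
\EE h(\mathbf S)=\sum_{j=0}^d(-1)^j\binom dj\EE\varphi(\Omega\Theta+\tau\sqrt j\,\mathbf Z).
\]
The term $j=0$ is at least $c\Omega^{1-d}$. For $j\geq1$, the vector $\Omega\Theta+\tau\sqrt j\,\mathbf Z$ has density at most $C\tau^{-1}\Omega^{1-d}$, and its length exceeds $2\Omega$ with negligible probability. By \eqref{mass} these terms are $o(\Omega^{1-d})$. Thus $\EE h(\mathbf S)\geq c\Omega^{1-d}$.

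Since $|\hat\psi_{n,r}(\xi)|\leq C\ee^{-\xi^2/4}$, the same expansion shows that the integral of $h$ against $\psi_{n,r}^{\otimes d}$ is negligible. As $h$ is a function of $|x|^2$, we conclude that
\[
\|\LL(W_d)-G_{n,r}^{*d}\|\geq c(\tau\Omega)^{-(d-1)/2}.
\]
The assertion follows on taking $\eps$ small.
\end{proof}

\begin{remark}
For $d=2$ the condition $s>1/2$ is close to necessary for each individual law. Suppose that every partial sum is carried by a set of packing dimension less than $1/2$. Then $(S_1,S_2)$ is carried by a set of Hausdorff dimension less than one, and $W_2$ is singular for every $n$.
\end{remark}

\begin{remark}
Our proof uses the independence of $S_1,\ldots,S_d$. For sums of random vectors in $\RR^d$ with dependent coordinates, Theorem \ref{sharp}(i) shows that dimension $d/2$ is not enough for convergence of the squared length in total variation. We do not know whether every larger dimension suffices.
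\end{remark}

\section{Further proofs}\label{secproofs}

\noindent\emph{Proof of Lemma \ref{frostman}.}
We add level sets of the characteristic function to themselves, as in Hal\'asz \cite{halasz}. Let $U$ and $U'$ be independent with law $\gamma$, and put
\[
\varrho(\xi)=(1-|\hat\gamma(\xi)|^2)^{1/2}=\big(\tfrac12\EE|1-\ee^{\ii\xi(U-U')}|^2\big)^{1/2}.
\]
This function is even, is subadditive by Minkowski's inequality, and satisfies $\varrho(\xi)\leq C|\xi|$. As $\gamma$ has no atoms, $\varrho$ vanishes only at zero, and $\varrho(\xi)\geq c|\xi|$ for $|\xi|\leq1$.

Let $0<\delta\leq1/8$ and $E=\{\xi\in[0,K]:\varrho(\xi)\leq\delta\}$. Choose $1$-separated points $0=\xi_0<\xi_1<\cdots<\xi_M$ in $E$, with $M$ as large as possible. Every $\xi\in E$ is within distance one of some $\xi_j$, and then $c|\xi-\xi_j|\leq\varrho(\xi-\xi_j)\leq2\delta$. So $E$ has Lebesgue measure at most $C\delta(M+1)$.

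Suppose that $M\geq1$, and let $N=\lfloor1/(4\delta)\rfloor$. The $NM$ points
\[
i\xi_M+\xi_j,\qquad0\leq i<N,\quad1\leq j\leq M,
\]
are $1$-separated, lie in $[0,NK]$ and satisfy $\varrho\leq1/4$. Each is the centre of an interval of length $c$ on which $|\hat\gamma|^2\geq3/4$. By \eqref{spectrum}, $NM\leq C(NK)^{1-\sigma}$, and hence
\begin{equation}\label{count}
M\leq C\delta^\sigma K^{1-\sigma}.
\end{equation}

If $\xi\geq1$ and $\varrho(\xi)\leq1/8$, take $K=\xi$ and $\delta=\varrho(\xi)$. Then $M\geq1$, and \eqref{count} gives $\varrho(\xi)\geq c\,\xi^{-(1-\sigma)/\sigma}$. This proves \eqref{cramer}.

For \eqref{halasz}, use $|\hat\gamma|^l\leq\ee^{-l\varrho^2/2}$. By \eqref{count}, the set where $\varrho\leq1/8$ contributes at most
\[
C\int_0^\infty l\delta\,\ee^{-l\delta^2/2}\,\delta(1+\delta^\sigma K^{1-\sigma})\,\dd\delta\leq C\big(l^{-1/2}+l^{-(1+\sigma)/2}K^{1-\sigma}\big).
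\]
Elsewhere $|\hat\gamma|^l\leq C\ee^{-cl}|\hat\gamma|^2$, which by \eqref{spectrum} contributes at most $C\ee^{-cl}K^{1-\sigma}$. \hfill$\square$

\vspace{3mm}

\noindent\emph{Proof of Lemma \ref{smooth}.}
We may assume that the maximum is at most one. Since $\EE S^2=1$, we may also subtract an affine function and assume that $h(0)=h'(0)=0$. Then $g(x)=h(x^2)$ is even, with $|g^{(j)}(x)|\leq C(1+x^4)$ for $0\leq j\leq4$ and $|g^{(3)}(x)|\leq C(1+|x|^3)$. Using Taylor's theorem for $|y|\leq1$, and bounding each term separately for $|y|>1$, we get
\begin{align}
\Big|g(x+y)-\sum_{j=0}^3\frac{g^{(j)}(x)}{j!}y^j\Big|&\leq C(1+x^4)y^4,\label{taylor1}\\
|g^{(3)}(x+y)-g^{(3)}(x)|&\leq C(1+x^4)|y|+C|y|^3.\label{taylor2}
\end{align}
Let $Z_1,\ldots,Z_n$ be standard normal variables, independent of each other and of the $X_i$, and put
\[
V_i=n^{-1/2}(X_1+\cdots+X_{i-1}+Z_{i+1}+\cdots+Z_n).
\]
These variables have bounded fourth moments. Lindeberg's replacement argument and \eqref{taylor1} give
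\[
\EE h(S^2)-\chi^2_{(1)}h=\frac{\EE X^3}{6n^{3/2}}\sum_{i=1}^n\EE g^{(3)}(V_i)+O(n^{-1}).
\]
By a theorem of Rio \cite{rio}, the quadratic Wasserstein distance between $X_1+\cdots+X_j$ and $N(0,j)$ is bounded uniformly in $j$ when $\EE X^4<\infty$. So we can realise $V_i$ as $Z+Y$, where $Z$ is centred normal with variance at most one and $\EE Y^2\leq C/n$. Also $\EE Y^4\leq C$, so that $\EE|Y|^3\leq Cn^{-1/2}$. As $g^{(3)}$ is odd, $\EE g^{(3)}(Z)=0$. Now \eqref{taylor2} and the Cauchy--Schwarz inequality give $|\EE g^{(3)}(V_i)|\leq Cn^{-1/2}$, and the lemma follows. \hfill$\square$

\end{document}
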